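# How Many Change Points Can Be Inferred in High-Dimensional Regression? A Sharp Threshold and Minimax-Optimal Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression in which the regression vector alternates between two signals at about $K$ random change points, with the sample size $n$ proportional to the dimension $p<n$. The signals, the noise level and the covariance of the Gaussian design are arbitrary and unknown, and $K$ may grow linearly in $n$. We show that the problem is governed by the single number
$$\lambda=\frac{(n-p)^3\,r^4}{2pK(n-K)},$$
where $r^2\in(0,1)$ measures the jump relative to the noise. If $\lambda>1$, a polynomial-time algorithm segments the data better than chance. If $\lambda\le1$ and the jump is below an absolute constant, no estimator does. For $\log n\ll K\ll n$, where this restriction on the jump is void, we determine the exact limit of the minimax segmentation error for every $\lambda$. It is attained by an approximate message passing (AMP) algorithm that never estimates the covariance. The same algorithm computes the pairwise posterior probabilities under an explicit least favourable prior.

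## 1 Introduction

Ordered data often return to regimes they have visited before. An economy, for instance, alternates between expansion and recession. The classical model for this is switching regression (Goldfeld and Quandt, 1973; Hamilton, 1989). When there are many covariates and many switches, no single segment is long enough to be analysed alone, and it is unclear whether the segments can be found at all.

We observe $(y_i,X_i)\in\mathbb R\times\mathbb R^p$ from the model
$$y_i=X_i^\top\beta^{\Psi_i}+\sigma\varepsilon_i,\qquad X_i\sim N(0,\Sigma),\quad \varepsilon_i\sim N(0,1),\qquad i=1,\dots,n. \tag{1}$$
The signal configuration vector $\Psi\in\{\pm1\}^n$ selects one of two signals $\beta^+,\beta^-$. Its first entry is uniform, and each later index is a change point independently with probability $\kappa=K/n$. Given their number, the change points are therefore uniformly placed. We measure the jump by
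$$\Delta=\|\Sigma^{1/2}(\beta^+-\beta^-)\|/\sigma,\qquad r^2=\Delta^2/(4+\Delta^2).$$
The task is to estimate $\Psi$ without knowing $\beta^\pm$, $\Sigma$ or $\sigma$. The case $\kappa=1/2$ is mixed linear regression.

**Challenges with Many Change Points.** Localization guarantees in high-dimensional regression usually assume sparsity and a minimum spacing that grows with the dimension (Rinaldo et al., 2021). Gao and Wang (2022) remove a dense baseline signal by projection, and Cho and Li (2025) obtain rate-optimal results that include dense jumps.

Exact asymptotics were introduced to this problem by Arpino, Liu, Gontarek and Venkataramanan (2025). They analysed an AMP algorithm for $\Sigma\propto I$, built a posterior from its iterates, and asked for an AMP-like method for unknown $\Sigma$. Arpino and Venkataramanan (2026) treated general $\Sigma$ with weighted convex estimators. Both papers keep the number of change points fixed and characterize particular procedures, without lower bounds. Both fit the signals using only the prior marginals of the $\Psi_i$. In (1) these marginals are uniform and carry no information about time.

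For Gaussian mean models with Markov labels and isotropic noise, Zhang and Weinberger (2022) found estimation rates. Kaddouri and Ndaoud (2026) found the exact-recovery threshold and the order of the signal strength at which nontrivial recovery begins.

**Main Contributions.** Theorem 1 locates the threshold for nontrivial segmentation at $\lambda=1$, with $K$ ranging from slightly more than $\log n$ up to $n/2$. In particular, a jump of constant size allows linearly many change points, even though a typical segment then contains a bounded number of samples.

For $K=o(n)$, Theorem 2 gives the exact minimax error and an AMP algorithm attaining it for every $\Sigma$. This answers the question of Arpino et al. (2025) for model (1), with a guarantee against all estimators. Proposition 3 shows that the AMP output is calibrated and reproduces the pairwise probabilities of an exact Bayesian posterior. The lower bounds already hold when $\Sigma$ is a well-conditioned rank-one perturbation of the identity.

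**Approximate Message Passing and Spectral Methods.** Sharp recovery thresholds are known for single-index models (Mondelli and Montanari, 2019), and spectral thresholds for mixed and multi-index models with independent samples (Zhang et al., 2022; Kovačević et al., 2025). Our spectral estimator is a non-diagonal analogue of the preprocessing of Mondelli and Montanari. Davis et al. (2021) used the hat matrix to cluster with unknown covariance.

We use the non-separable state evolution of Berthier et al. (2020), a hidden Markov denoiser as in Schniter (2010), and the artificial linear phase of Mondelli and Venkataramanan (2021). The lower bounds use a prior of the type introduced by Kiefer and Schwartz (1965), the conditional second moment method (Banks et al., 2018), and the interpolation argument of El Alaoui and Krzakala (2018).

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $\bar\psi$ for the average of the entries of $\psi$. The law of $\Psi$ is $\pi$. Put
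$$N=n-p,\qquad \alpha=p/n,\qquad \varphi=1-\alpha,\qquad u=\varphi r^2,\qquad \theta=1-2\kappa .$$
Let $U$ be the column space of the design matrix $X$, let $P$ be the projector onto $U$, and let $\Pi=I-P$. The least squares residual is $e=\Pi y/\sigma$. Its direction $\hat e=e/\|e\|$ can be computed without $\sigma$. A GOE matrix of size $m$ has off-diagonal variance $1/m$.

**Model Assumptions.** The covariates, the noise and $\Psi$ are independent, $\Sigma\succ0$, and $n/p\to\delta\in(1,\infty)$. We set $\lambda_n=N^3r^4/(2pK(n-K))$, write $\lambda=\lim\lambda_n$, and consider two regimes.

- **(R1)** $\kappa\in(0,1/2]$ and $\Delta>0$ are fixed.
- **(R2)** $K/\log n\to\infty$, $K/n\to0$, and $\Delta=\Delta_n$ is such that $\lambda\in(0,\infty)$.

Estimators may be randomized and may depend on $\kappa$ and $\Delta$. Since the two signals can be exchanged, the error and the minimax risk are
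$$\mathrm{err}(\hat\Psi)=\min_\pm\frac1n\#\{i:\hat\Psi_i\ne\pm\Psi_i\},\qquad \mathcal R_n=\inf_{\hat\Psi}\sup\mathbb E\,\mathrm{err}(\hat\Psi).$$
The supremum is over all $(\Sigma,\beta^\pm,\sigma)$ with jump $\Delta$. Random guessing has error tending to $1/2$.

**The Telegraph Channel.** Let $(S_t)_{t\in\mathbb R}$ be the stationary process on $\{\pm1\}$ that flips at rate one. Suppose we observe $\sqrt\gamma S_t\,dt+dB_t$ for all $t$, where $B$ is a Brownian motion. Let $M_\gamma$ be the posterior mean of $S_0$, and put
$$Q(\gamma)=\mathbb EM_\gamma^2,\qquad \mathcal E(\gamma)=(1-\mathbb E|M_\gamma|)/2 .$$
These functions are explicit (Wonham, 1965; Yao, 1985). With $\mathsf K_0,\mathsf K_1$ the modified Bessel functions,
$$Q=J',\qquad J(\gamma)=\gamma\,\frac{\mathsf K_1(1/\gamma)-\mathsf K_0(1/\gamma)}{\mathsf K_1(1/\gamma)+\mathsf K_0(1/\gamma)},\qquad \mathcal E(\gamma)=\mathbb P(\ell_1+\ell_2<0). \tag{2}$$
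Here $\ell_1,\ell_2$ are independent with density proportional to $(1+e^\ell)e^{-\cosh(\ell)/\gamma}$. Also $\mathcal E(0)=1/2$.

**Lemma 1.** *The function $Q$ is increasing and strictly concave, with $Q(0)=0$ and $Q'(0)=1/2$. Hence the largest solution $\gamma_*$ of $\gamma=2\lambda Q(\gamma)$ is positive exactly when $\lambda>1$, and it is then the only positive solution.*

The proof is in Appendix D.1. We write $q_*=Q(\gamma_*)$.

## 3 Algorithms and Main Results

### 3.1 The Threshold for Segmentation

**Theorem 1.** *There is an absolute constant $\Delta_0>0$ such that the following holds under (R1) or (R2).*

1. *If $\lambda>1$, a polynomial-time estimator satisfies $\limsup_n\sup\mathbb E\,\mathrm{err}(\hat\Psi)<1/2$.*
2. *If $\lambda\le1$ and $\Delta\le\Delta_0$, then $\mathcal R_n\to1/2$.*

Under (R2) we have $\Delta\to0$, and the theorem follows from Theorem 2 below. Under (R1) the two parts are proved in Appendices B and C. Some bound on $\Delta$ is needed in part 2; see Remark 1.

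**Spectral Estimator.** Under (R1), let $T_{ij}=\theta^{|i-j|}$ and $\chi=\sum_{k\in\mathbb Z}T_{0k}^2$. Then $1+\chi=1/(2\kappa(1-\kappa))$, so
$$\lambda_n=\varphi u^2(1+\chi)/\alpha. \tag{3}$$
Define
$$E=\mathrm{diag}(\sqrt n\,\hat e),\qquad \omega^2=\frac{\alpha}{\varphi(1+\chi)},\qquad H=\omega(ETE-I),$$
$$\hat x=\mathop{\rm argmin}_{x\in U,\ \|x\|=1}x^\top(I+H)^{-1}x. \tag{4}$$
When $\lambda_n>1$ we have $\omega=u/\sqrt{\lambda_n}<1$, so $I+H\succeq(1-\omega)I$ is invertible. The estimate is $\hat\Psi_i=\mathrm{sign}(n\hat e_i\hat x_i+\upsilon_i)$. The $\upsilon_i$ are independent and uniform on $[-L_0,L_0]$, for a large constant $L_0$.

With a different kernel, the same estimator needs no randomness in the change points.

**Proposition 1.** *Fix $\kappa\in(0,1/2]$ and $\Delta>0$. Take $T_{ij}=(1-2\kappa|i-j|)_+$ and $\chi=\sum_kT_{0k}^2$, and suppose the right side of (3) has a limit above one. Then there is $c>0$ such that $\mathbb P(\mathrm{err}(\hat\Psi)\le1/2-c)\to1$ for every deterministic sequence $\Psi$ with at most $\kappa n$ change points and $\bar\Psi\to0$.*

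For small $\kappa$ this kernel has $\chi\sim1/(3\kappa)$, compared with $1/(2\kappa)$ before. Adversarial placement therefore costs at most a factor of about $3/2$ in the number of change points.

### 3.2 AMP Algorithm and the Exact Minimax Risk

Assume (R2) and $\lambda>1$. Fix a small $\eta>0$. Split $[n]$ into $m\sim K/\eta$ consecutive blocks of length $\lfloor\eta n/K\rfloor$, the last one absorbing the remainder. For a configuration $\psi$, let $\psi^\flat\in\{\pm1\}^m$ list the first entry of each block. Let $\pi^\flat$ be the law of the Markov chain $s=\Psi^\flat$, and let $\tilde s\in[-1,1]^m$ list the block averages of $\Psi$.

Let $V\in\mathbb R^{n\times m}$ have as its $j$th column the restriction of $\hat e$ to block $j$, scaled to unit length. Put $v=V^\top\hat e$, draw $\xi\sim N(0,I_m)$, and form
$$\tilde P=P-\frac p{n-1}(I-\hat e\hat e^\top),\qquad Y=\frac{V^\top\tilde PV}{\sqrt{\alpha\varphi m/n}}+\frac{v\xi^\top+\xi v^\top}{\sqrt m}. \tag{5}$$
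The last term fills in the direction $v$, on which the first term vanishes.

**AMP Algorithm.** With $a^2=2\lambda K/m$, iterate
$$\hat s^t=f(h^t),\qquad h^{t+1}=aY\hat s^t-a^2\big(1-\|\hat s^t\|^2/m\big)\hat s^{t-1},\qquad t\ge0. \tag{6}$$
The non-separable denoiser $f(h)$ is the mean of the law proportional to $\pi^\flat(x)e^{\langle h,x\rangle}$. One forward–backward pass computes it.

To initialize, put
$$\Gamma=\mathrm{Cov}(\tilde s),\qquad \chi_k=\mathrm{tr}(\Gamma^k)/m,\qquad \lambda'=a^2\chi_2,\qquad \mu_0=(\lambda'-1)\chi_2/\chi_3 .$$
Choose $h^0$ so that $\Gamma h^0$ is a top eigenvector of $aY-\lambda'\Gamma^{-1}$ and $\|h^0\|^2=m(\mu_0^2\chi_1+\mu_0)$. Set $\hat s^{-1}=\Gamma h^0/\lambda'$. The output $\hat M^t\in[-1,1]^n$ equals $\hat s^t_j$ on block $j$.

**Proposition 2 (State Evolution).** *Let $\gamma_0=4(\lambda-1)/3$ and $\gamma_{t+1}=2\lambda Q(\gamma_t)$. For each $t$ and a suitable global sign, the empirical law of $(\pm\Psi_i,\hat M_i^t)_{i\le n}$ converges weakly in probability to the law of $(S_0,M_{\gamma_t})$, as $n\to\infty$ and then $\eta\to0$.*

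The proof is in Appendix D. By Lemma 1, $\gamma_t\to\gamma_*$. Let $\hat M$ be the output when $t\to\infty$ and $\eta\to0$ along a sufficiently slow diagonal sequence. For $\lambda\le1$, put $\hat M=0$.

**Theorem 2.** *Under (R2),*
$$\lim_{n\to\infty}\mathcal R_n=\mathcal E(\gamma_*).$$
*The error of $\mathrm{sign}(\hat M)$ converges in probability to this value, uniformly over $(\Sigma,\beta^\pm,\sigma)$.*

### 3.3 Uncertainty Quantification

Write $\beta^\pm=\beta^0\pm\beta^1$. Give $\beta^0$ a flat prior, and give $\beta^1$ Zellner's (1986) prior $N(0,\tau\sigma^2(X^\top X)^{-1})$ with $\tau=\Delta^2/(4\alpha)$. The exact posterior of the configuration is then
$$\pi_n(\psi)\propto\pi(\psi)\det(I+\tau D_\psi)^{-1/2}\exp\big(-\tfrac12e^\top(I+\tau D_\psi)^{-1}e\big), \tag{7}$$
where $D_\psi=\Pi\,\mathrm{diag}(\psi)\,P\,\mathrm{diag}(\psi)\,\Pi$. Although Zellner's prior depends on $X$, Lemma 3 shows that it arises from an ordinary prior on $(\Sigma,\beta^1)$. That prior gives all our lower bounds.

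**Proposition 3.** *Under (R2), for any true parameters, the empirical law of $(\pm\Psi_i,\hat M_i)$ converges to that of $(S_0,M_{\gamma_*})$, which satisfies $\mathbb E[S_0\mid M_{\gamma_*}]=M_{\gamma_*}$. Moreover,*
$$\frac1{n^2}\sum_{i,j}\Big(\pi_n(\psi_i=\psi_j)-\frac{1+\hat M_i\hat M_j}2\Big)^2\xrightarrow{\ \mathbb P\ }0. \tag{8}$$

Theorem 2 and Proposition 3 are proved in Appendix E.

## 4 Discussion

When regimes recur, information can be pooled across segments that are individually far too short to fit. The results above quantify this exactly, and the optimal procedures use only the hat matrix and the residuals of one least squares fit. Several questions remain open.

**Linearly Many Change Points.** Under (R1) we determine the threshold but not the risk above it, and we have not computed $\Delta_0$. Remark 1 shows that exhaustive search can succeed at $\lambda<1$ when the jump is large. We do not know whether an efficient method can.

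**Other Models.** We treat two equally frequent signals, the linear Gaussian model, and $n>p$. Extensions to more signals and to nonlinear links, and adaptation to unknown $\kappa$ and $\Delta$, are not covered here.

## Appendix A. Reductions

Let $z=X\beta^1/\|\Sigma^{1/2}\beta^1\|$ and $w=r\Psi\circ z+\sqrt{1-r^2}\,\varepsilon$. Given $\Psi$, each of $z$ and $w$ is standard Gaussian, and $e=\Pi w/\sqrt{1-r^2}$. The space $U$ is spanned by $z$ and $p-1$ independent standard Gaussian vectors. So the law of $(\Psi,U,e)$ depends on the parameters only through $\Delta$. This gives all uniformity claims for our estimators.

Put $F_0=\mathrm{span}(z,Pw)$ and $F=F_0\oplus\mathbb R\hat e$.

**Lemma 2.** *Condition on $\Psi$.*

1. *Given $(z,w,e)$, we have $U=F_0\oplus U_0$, where $U_0$ is a uniform $(p-2)$-dimensional subspace of $F^\perp$.*
2. *There are independent standard Gaussian vectors $g_1,g_2,g_3$ with*
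$$z=\sqrt u\,\Psi\circ g_1+r\sqrt\alpha\,\Psi\circ g_2+\sqrt{1-r^2}\,g_3,$$
*such that $\Pi w-\sqrt\varphi g_1=\sqrt\alpha g_2-Pw$ is a combination of $z,g_1,g_2$ with coefficients $O_{\mathbb P}(r|\bar\Psi|+n^{-1/2})$.*

*Proof.* The conditional law of $U$ is invariant under rotations that fix $F$ pointwise, and $F_0\subset U\subset\hat e^\perp$. This proves part 1.

Let $w'$ be the component of $w$ orthogonal to $z$. Since $U^\perp$ is uniform in $z^\perp$,
$$\Pi w=Bw'+\sqrt{B(1-B)}\,\|w'\|\,\hat g.$$
Here $B\sim\mathrm{Beta}(N/2,(p-1)/2)$, and $\hat g$ is the normalized projection of an independent Gaussian vector $g$ onto $\{z,w\}^\perp$. Take $g_1=\sqrt\varphi w+\sqrt\alpha g$, $g_2=\sqrt\alpha w-\sqrt\varphi g$ and $g_3=(z-r\Psi\circ w)/\sqrt{1-r^2}$. Part 2 follows from $B=\varphi+O_{\mathbb P}(n^{-1/2})$ and $\langle z,w\rangle/n=r\bar\Psi+O_{\mathbb P}(n^{-1/2})$. ∎

We will use the standard inequality
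$$\mathbb P(A)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2}{\log(1/\mathbb Q(A))}. \tag{9}$$

For the least favourable prior, draw $b\in\mathbb R^p$ with density proportional to $(1+\|b\|^2)^{-n/2}$, and set
$$\Sigma=(I+bb^\top)^{-1},\qquad\beta^1=\sqrt\tau\,b,\qquad\sigma=1 .$$
Then $B=\|b\|^2/(1+\|b\|^2)$ has law $\mathrm{Beta}(p/2,N/2)$, and the squared jump is $4\tau B$. Let $\mathbb P^g$ be the resulting law of $(\Psi,X,e)$, and let $\mathbb P_B$ be this law given $B$. Under $\mathbb P_\alpha$ the jump is exactly $\Delta$, and $\Sigma$ has eigenvalues $1$ and $\varphi$.

**Lemma 3.** *Under $\mathbb P^g$, the space $U$ is uniform, $X\beta^1\mid X\sim N(0,\tau P)$, and the law of $\Psi$ given $(X,e)$ is $\pi_n$. If $\mathbb P^g(A_n)\to0$, then $\mathbb P_\alpha(A_n)\to0$.*

*Proof.* The prior density cancels $\det(\Sigma)^{-n/2}$. So $(b,X)$ has density proportional to $\exp(-\|X\|_F^2/2-\|Xb\|^2/2)$, and $b\mid X\sim N(0,(X^\top X)^{-1})$. The first three claims follow.

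By Chebyshev's inequality, $|B-\alpha|\le n^{-1/2}$ with probability at least $1/2$. Hence $\mathbb P_{B_n}(A_n)\to0$ for some $B_n$ in this range. Conditioning on $\Psi$ and the direction of $b$ gives $\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{B_n})\le Cn(B_n-\alpha)^2\le C$. Now apply (9). ∎

Let $R=\langle\psi,\Psi\rangle/n$, where $\psi$ is drawn from $\pi_n$.

**Lemma 4.** *Let $\hat M\in[-1,1]^n$ be a randomized function of $(U,e)$. Suppose that, under $\mathbb P^g$, the quantities $|R|$, $|\langle\hat M,\Psi\rangle|/n$ and $\|\hat M\|^2/n$ converge in probability to the same constant, and $\|\hat M\|_1/n\to q_1$. Then $\liminf\mathcal R_n\ge(1-q_1)/2$, and (8) holds.*

*Proof.* For $k=2,4$, under $\mathbb P^g$,
$$n^{-k}\,\mathbb E\big\|\mathbb E[\Psi^{\otimes k}\mid X,e]-\hat M^{\otimes k}\big\|^2=\mathbb E\Big[R^k-2\frac{\langle\hat M,\Psi\rangle^k}{n^k}+\frac{\|\hat M\|^{2k}}{n^k}\Big]\to0 .$$
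The case $k=2$ is (8). Let $\hat\Psi$ be any randomized function of $(X,e)$. Pairing with $\hat\Psi^{\otimes k}$ gives the first two conditional moments of $\langle\hat\Psi,\Psi\rangle^2/n^2$, and shows that
$$|\langle\hat\Psi,\Psi\rangle|/n=|\langle\hat\Psi,\hat M\rangle|/n+o_{\mathbb P}(1)\le q_1+o_{\mathbb P}(1).$$
By Lemma 3, both conclusions also hold under $\mathbb P_\alpha$.

Finally, draw $\beta^0\sim N(0,LI)$ independently. As $L\to\infty$ with $n$ fixed, the total variation distance between $(\Psi,X,e,Py)$ and $(\Psi,X,e,X\beta^0)$ tends to zero. So a general estimator does no better than a randomized function of $(X,e)$. ∎

## Appendix B. Analysis of the Spectral Estimator

We prove part 1 of Theorem 1 under (R1) together with Proposition 1. Here $\lambda$ is the limit of (3). We condition on $\Psi$ and use only
$$\bar\Psi\to0,\qquad \Psi^\top T\Psi/n\ge\chi-o(1).$$
For the Markov chain this is the law of large numbers. In Proposition 1 it holds because $n^{-1}\sum_i\Psi_i\Psi_{i+k}\ge1-2\kappa|k|-o(1)$. Both kernels are positive semidefinite and summable.

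In this appendix, $\langle x,x'\rangle_n=x^\top x'/n$, with norm $\|\cdot\|_n$, and limits are in probability. Put
$$A=(I+H)^{-1},\qquad \tilde w=Pw/\sqrt\alpha,\qquad \zeta=z-\sqrt{un}\,\Psi\circ\hat e .$$
By Lemma 2, $\|H\|=O_{\mathbb P}(\log n)$. Also $\sqrt n\hat e-g_1$ and $\tilde w-g_2$ vanish in every normalized $\ell^q$ norm with $q<\infty$. So we may substitute $g_1,g_2$ and apply the law of large numbers. We have $\mathbb E[z_ig_{1i}]=\sqrt u\Psi_i$ and $\mathbb E[z_i^2g_{1i}^2]=1+2u$, which gives
$$\mathrm{tr}H=0,\qquad \frac{\mathrm{tr}H^2}n=\frac\alpha\varphi+o(1),\qquad h:=\langle z,Hz\rangle_n\ge\omega u(1+\chi)-o(1)=\frac{\sqrt\lambda\,\alpha}\varphi-o(1). \tag{10}$$
In the same way, using $\bar\Psi\to0$:

- $\|Hz\|_n=O_{\mathbb P}(1)$, and $P_FHz=hz+o(1)$ in $\|\cdot\|_n$;
- $z$ and $\tilde w$ are asymptotically orthonormal;
- the matrix of the form $\langle\cdot,(I+H)\cdot\rangle_n$ on $(\zeta,\tilde w)$ is $\mathrm{diag}(1-u,1)+o(1)$.

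**Step 1: the minimum in (4) is at most $\varphi-c$.** Define $k_0=z$ and
$$l_j=P_{F^\perp}Hk_j,\qquad k_{j+1}=\alpha^{-1}P_{U_0}l_j-l_j .$$
Then $l_j+k_{j+1}\in U$.

Reveal the vectors $P_{U_0}l_j$ one at a time. The span of the earlier $l_i$ and $P_{U_0}l_i$ is invariant under $P_{U_0}$. On its complement in $F^\perp$, the projector is again uniform. Suppose $l_j$ is orthogonal to that span up to an error $n^{-1/2}\mathrm{polylog}(n)$ in $\|\cdot\|_n$. Then, up to an error of the same form, $k_{j+1}$ is a conditionally uniform vector of length $\sqrt{\varphi/\alpha}\,\|l_j\|$ in a subspace of bounded codimension. Since $\mathrm{tr}H=0$, the vector $Hk_{j+1}$ is nearly orthogonal to $k_{j+1}$, to $F$, and to all earlier vectors. So the supposition holds for $l_{j+1}$.

By induction and (10), any fixed number of the vectors $z,l_0,k_1,l_1,\dots$ are asymptotically orthogonal. Moreover, with $\rho^2=(\varphi/\alpha)\|l_0\|_n^2$ and $j\ge1$,
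$$\|k_j\|_n^2=\rho^2+o(1),\qquad\|l_j\|_n^2=\rho^2\alpha/\varphi+o(1),\qquad Hk_j=l_j+o(1).$$

Fix an integer $L$ and put $t_j=(1-j/L)_+$. With sums over $j\ge0$, define
$$k=\sum t_jk_j,\qquad x=(1+h)z+\sum t_j(l_j+k_{j+1})\in U,\qquad d=\sum(t_j-t_{j+1})k_{j+1}.$$
Then $x=(I+H)k+d+o(1)$. Up to errors $O(1/L)+o(1)$, we have $\|d\|_n^2=0$ and $2\langle k,d\rangle_n=\rho^2$. Since $A$ is bounded, up to the same errors,
$$\langle x,Ax\rangle_n=1+h+\rho^2\sum t_j^2,\qquad \varphi\|x\|_n^2=\varphi(1+h)^2+\rho^2\sum t_j^2 .$$
The difference is $(1+h)(\alpha-\varphi h)\le\alpha(1-\sqrt\lambda)+o(1)$, which is negative. Taking $L$ large proves the claim.

**Step 2: every such vector is correlated with $\Psi\circ\hat e$.** Choose $\epsilon>0$ with $\vartheta:=\sqrt{\varphi-c}+\epsilon<\sqrt\varphi$. Call $x\neq0$ *bad* if
$$x^\top Ax\le(\varphi-c)\|x\|^2\qquad\text{and}\qquad|\langle x,\Psi\circ\hat e\rangle|\le\epsilon\|x\| .$$
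Consider a bad $x=x_0+b_1z+b_2\tilde w$ with $x_0\in F^\perp$, and put $x'=b_1\zeta+b_2\tilde w$. The second condition gives
$$\langle x',x\rangle_n\ge\|b\|^2-(\epsilon+o(1))\|x\|_n^2 .$$
If $x_0=0$, the Cauchy–Schwarz inequality for the pair $I+H$, $A$ yields $\|b\|^2\le(\vartheta+o(1))\|b\|^2$, which is impossible.

Otherwise scale so that $\|x_0\|_n=1$, and let $g$ be a standard Gaussian vector in $F^\perp$. Uniformly in $b$,
$$\langle g+x',(I+H)(g+x')\rangle_n\le(1+o(1))(1+\|b\|^2).$$
Therefore
$$\langle g,x_0\rangle_n=\langle g+x',x\rangle_n-\langle x',x\rangle_n\le(\vartheta+o(1))(1+\|b\|^2)-\|b\|^2\le\vartheta+o(1).$$
So the directions of all such $x_0$ form a set of Gaussian width at most $(\vartheta+o(1))\sqrt n$.

Gordon's (1988) escape theorem states that a uniform subspace of codimension $k$ meets a subset of the sphere of width $\mathsf w<k/\sqrt{k+1}$ with probability at most $3.5\exp(-(k/\sqrt{k+1}-\mathsf w)^2/18)$. The codimension of $U_0$ in $F^\perp$ is $\varphi n-1$. So with probability tending to one, $U$ contains no bad vector.

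**Rounding.** The two steps give $|\langle\hat x,\Psi\circ\hat e\rangle|>\epsilon$. By Hölder's inequality, the scores $n\hat e_i\hat x_i$ are bounded in the normalized $\ell^{4/3}$ norm. Clipping them at a large $L_0$ therefore preserves a correlation of at least $\epsilon/2$ with $\Psi$. The conditional mean of $\hat\Psi_i$ is the clipped score divided by $L_0$. Hence $|\langle\hat\Psi,\Psi\rangle|/n\ge\epsilon/(2L_0)-o_{\mathbb P}(1)$. ∎

## Appendix C. Lower Bound with Linearly Many Change Points

Assume (R1) and $\lambda\le1$. By Lemma 4 with $\hat M=0$, it suffices to prove that $R\to0$ under $\mathbb P^g$. In this appendix, $\alpha$ and $\varphi$ denote their limits.

### C.1 A Conditional Second Moment

After rescaling, $\mathbb P^g$ has the following description. The space $U$ is uniform, $z\sim N(0,P/\alpha)$, $w=r\Psi\circ z+\sqrt{1-r^2}\varepsilon$, and we observe $(U,\Pi w)$.

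Let $\mathbb Q$ be the law under which $w$ is instead an independent standard Gaussian vector. Given $\Psi=\psi$, the density with respect to $\mathbb Q$ is $\prod_ik_{\psi_i}(z_i,w_i)$. Here $k_\pm$ is the density of $N(0,I\pm r\mathsf J)$ relative to $N(0,I_2)$, and $\mathsf J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

Let $\mathcal G$ be the event that the Gram matrix of $(z,\Pi w,Pw)$, divided by $n$, is within $n^{-1/4}$ of $\mathrm{diag}(1,N/n,p/n)$. By Lemma 2, $\mathbb P^g(\mathcal G)\to1$. Put
$$L_\psi=\mathbb E_{\mathbb Q}\Big[1_{\mathcal G}\prod_ik_{\psi_i}(z_i,w_i)\,\Big|\,U,\Pi w\Big],\qquad \mathcal S=\sum_{|\langle\psi,\psi'\rangle|\ge\epsilon n}\pi(\psi)\pi(\psi')L_\psi L_{\psi'} .$$
Let $L$ be the likelihood ratio of the observations, so that $\mathcal S\le L^2$. The truth and a posterior sample are distributed as two posterior samples. Hence
$$\mathbb P^g(|R|\ge\epsilon)\le\mathbb E_{\mathbb Q}[\mathcal S/L]+o(1)\le(\mathbb E_{\mathbb Q}\mathcal S)^{1/2}+o(1).$$
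We bound the exponential rate of $\mathbb E_{\mathbb Q}\mathcal S$ using three estimates.

*The configurations.* The product $\psi\circ\psi'$ is a symmetric Markov chain with correlation $\theta^2$. The top eigenvalue $e^{\Lambda(t)}$ of its tilted transition matrix satisfies $\cosh t=\cosh\Lambda+\chi^{-1}\sinh\Lambda$. For $t\ge0$ this gives
$$\Lambda'(t)=\frac{\chi\sinh t}{\sqrt{1+\chi^2\sinh^2t}}\le\tanh(\chi t).$$
So $\Lambda(t)\le\chi^{-1}\log\cosh(\chi t)$. By Chernoff's bound, the overlap $R=\langle\psi,\psi'\rangle/n$ has large deviation rate at least $I(R)=(R^2/2+R^4/12)/\chi$.

*The two replicas.* Let $(z,w)$ and $(z',w')$ be conditionally independent copies given $(U,\Pi w)$ under $\mathbb Q$. Orthonormalize $(z,Pw)$ and $(z',Pw')$, and let $\Omega$ be the matrix of inner products between the two frames. It is a $2\times2$ corner of a Haar matrix of size $p$, with density proportional to $\det(I-\Omega^\top\Omega)^{(p-5)/2}$. Its rate is therefore $\alpha\mathcal B(\Omega)$, where $\mathcal B=-\frac12\log\det(I-\Omega^\top\Omega)$.

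When $\mathcal G$ holds for both replicas, the normalized Gram matrix of $(z,w,z',w')$ is $G+o(1)$, where
$$G=\begin{pmatrix}I&\mathsf C\\\mathsf C^\top&I\end{pmatrix},\qquad \mathsf C=\begin{pmatrix}\rho&\sqrt\alpha\,b\\\sqrt\alpha\,c&\varphi+\alpha d\end{pmatrix},\qquad\Omega=\begin{pmatrix}\rho&b\\c&d\end{pmatrix}.$$
Put $\ell(x)=-\frac12\log(1-x^2)$. Expanding the logarithm and using $\mathrm{tr}(\Omega^\top\Omega)^k\ge\rho^{2k}$ gives
$$\mathcal B\ge\ell(\rho)+\tfrac12(b^2+c^2+d^2),\qquad \mathcal B\ge\tfrac12\|\Omega\|_F^2+\tfrac18\|\Omega\|_F^4. \tag{11}$$

*The likelihood factors.* Given their Gram matrix, the four vectors are uniformly rotated in $\mathbb R^n$. The same is true if their rows are i.i.d. $N(0,\tilde G)$, where $\tilde G$ and $\tilde{\mathsf C}$ are obtained by replacing $\rho$ with some $\tilde\rho$. Under that Gaussian law, by Cramér's theorem, any neighbourhood of $G$ has probability at least $e^{-n\mathrm{KL}-o(n)}$, with $\mathrm{KL}=\mathrm{KL}(N(0,G)\|N(0,\tilde G))$.

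Since $\log k_\pm$ is quadratic, $n^{-1}$ times the logarithm of the rotation average of $\prod_ik_{\psi_i}k_{\psi_i'}$ is equicontinuous in the Gram matrix. So this average is at most $e^{n\mathrm{KL}+o(n)}$ times the Gaussian expectation. For a row with $\psi_i\psi_i'=\pm1$, that expectation is
$$\det(I\mp r^2\mathsf J\tilde{\mathsf C}\mathsf J\tilde{\mathsf C}^\top)^{-1/2}=\big[(1\mp\nu)^2+O(r^2\alpha|bc|)\big]^{-1/2},\qquad\nu=r^2\tilde\rho(\varphi+\alpha d).$$
With $t=\mathrm{artanh}\,\nu$, we have $-\log(1\mp\nu)=\log\cosh t\pm t\le t^2/2\pm t$.

Now cover the compact range of $(\Omega,R)$ by finitely many small sets. For small $r$, we find that $\limsup n^{-1}\log\mathbb E_{\mathbb Q}\mathcal S$ is at most the supremum, over $\Omega$ and $|R|\ge\epsilon$, of
$$\Xi=-\alpha\mathcal B+\mathrm{KL}+\tfrac12t^2+Rt+Cr^2\alpha|bc|-I(R).$$
We are free to choose $\tilde\rho$ as a function of $\Omega$.

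### C.2 The Exponent Is Negative

We show that $\Xi\le-R^4/(24\chi)$, which completes the proof. Choose small absolute constants $\epsilon_0$, $\alpha_0$, $r_0$, in that order, and assume $r\le r_0$. This defines $\Delta_0$. By (3) and $\lambda\le1$,
$$\varphi u^2(1+\chi)\le\alpha,\qquad\text{so}\qquad\frac{t^2}2+Rt-\frac{R^2}{2\chi}\le\frac{(1+\chi)t^2}2\le\frac{\alpha t^2}{2\varphi u^2}. \tag{12}$$

**Case 1: $\|\Omega\|_F\ge\epsilon_0$.** Take $\tilde\rho=\rho$, so $\mathrm{KL}=0$ and $|\nu|\le r^2|\rho|$. If $\alpha\ge\alpha_0$, the positive terms of $\Xi$ total at most $Cr^2\le\alpha\mathcal B$.

If $\alpha<\alpha_0$, then (12) bounds these terms, together with $-R^2/(2\chi)$, by $\frac\alpha2\|\Omega\|_F^2(1+C\alpha_0+Cr^2)$. By (11), this is at most $\alpha\mathcal B$. In both situations $\Xi\le-R^4/(12\chi)$.

**Case 2: $\|\Omega\|_F<\epsilon_0$.** Take $\tilde\rho=\varphi\rho$, so $\nu=u\rho(\varphi+\alpha d)$. The two Gaussian laws differ only in the partial correlation of $z,z'$ given $w,w'$.

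Since $1-(\varphi+\alpha d)^2\ge\alpha/2$, the two partial correlations are $\rho+O(b^2+c^2)$ and $\varphi\rho+O(b^2+c^2)$. Their difference is $\alpha\rho(1+O(b^2+c^2))$. The divergence is the squared difference times a smooth function of the two correlations. Hence
$$\mathrm{KL}=\ell(\rho)-\ell(\varphi\rho)-\frac{\varphi\alpha\rho^2}{1-\varphi^2\rho^2}+O\big(\alpha^2\rho^2(b^2+c^2)\big).$$
All terms involving $b,c$ are absorbed by $-\alpha(b^2+c^2)/2$ from (11). The remaining function of $\rho$ is
$$\varphi\ell(\rho)-\ell(\varphi\rho)-\frac{\varphi\alpha\rho^2}{1-\varphi^2\rho^2}=\varphi\alpha\sum_{k\ge1}\Big(\frac{1+\varphi+\dots+\varphi^{2k-2}}{2k}-\varphi^{2k-2}\Big)\rho^{2k}.$$
Therefore
$$\Xi\le\varphi\alpha\Big[-\frac{\rho^2}2+\Big(\frac34-\varphi^2+2\rho^2\Big)\rho^4\Big]-\frac{\alpha d^2}2+\frac{t^2}2+Rt-I(R). \tag{13}$$

Suppose $\alpha<\alpha_0$. Then $\frac34-\varphi^2+2\rho^2\le-\frac18$. The right side of (12) is at most
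$$\tfrac12\varphi\alpha\rho^2+C\alpha^2\rho^2|d|+C\alpha r^4\rho^4\le\tfrac12\varphi\alpha\rho^2+\tfrac12\alpha d^2+C\alpha(\alpha^2+r^4)\rho^4 .$$
So (13) gives $\Xi\le-R^4/(12\chi)$.

Suppose $\alpha\ge\alpha_0$, and let constants depend on $\alpha_0$. We have $t=u\varphi\rho+u\alpha\rho d+O(u^3|\rho|^3)$. Absorb the terms containing $d$ into $-\alpha d^2/2$ by Young's inequality, and use $u^2\le\varphi r^4$. This gives
$$\Xi+I(R)\le\varphi uR\rho-\tfrac12\varphi\rho^2\big[\alpha-\varphi u^2-2\alpha\rho^2-Cr^4(\rho^2+R^2)\big].$$
The bracket is at least $\alpha/2$. So the right side is nonpositive unless $|\rho|\le4u|R|/\alpha$. In that range the bracket is at least $(\alpha-\varphi u^2)(1-Cr^4R^2)$. Maximizing over $\rho$ and using the first inequality in (12),
$$\Xi+I(R)\le\frac{\varphi u^2R^2(1+Cr^4R^2)}{2(\alpha-\varphi u^2)}\le\frac{R^2+Cr^4R^4}{2\chi}.$$
For small $r_0$ this yields $\Xi\le-R^4/(24\chi)$. ∎

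**Remark 1.** The bound on $\Delta$ cannot be removed. For $\kappa=1/2$ and $\delta=2.2$, we have $\lambda<1$ for every $\Delta$. Take $\sigma=1$ and choose the labelling that minimizes the total residual sum of squares of two separate regressions. The true labelling scores at most $\|\varepsilon\|^2$, which is at most $2n$ with probability tending to one.

If $|\langle\psi,\Psi\rangle|\le n/10$, the larger class of $\psi$ has at least $n/2\ge p+cn$ samples, including at least $n/5$ from each signal. For $\psi$ to score at most $2n$, the residual of $\Psi\circ z$ on this class must have squared norm $O(n/\Delta^2)$. By the $\chi^2$ and Beta lower tails, this has probability at most $C^n\Delta^{-c'n}$. For large $\Delta$, a union bound excludes all such $\psi$.

## Appendix D. Proof of State Evolution

### D.1 The Telegraph Channel and Proof of Lemma 1

The causal posterior mean $m_t$ solves $dm=-2m\,dt+\sqrt\gamma(1-m^2)\,dB$ for a Brownian motion $B$ (Wonham, 1965). So the log-odds $\ell=2\,\mathrm{artanh}\,m$ have stationary density proportional to $(1+\cosh\ell)e^{-\cosh(\ell)/\gamma}$. Conditioning on $S_0=1$ multiplies this by $1+m$. The past and future are conditionally independent given $S_0$, so their log-odds add. This gives the formula for $\mathcal E$ in (2).

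The causal mean squared error is the average over $[0,\gamma]$ of the non-causal one (Guo et al., 2005). Hence $\int_0^\gamma Q=\gamma\,\mathbb Em^2=J(\gamma)$.

The identities $\mathsf K_0'=-\mathsf K_1$ and $\mathsf K_1'(x)=-\mathsf K_0(x)-\mathsf K_1(x)/x$ give
$$\gamma^2J'=\gamma J+\tfrac12\gamma^2-\tfrac12J^2-2J .$$
Differentiating three times,
$$\begin{aligned}\gamma^2Q'+(\gamma+J+2)Q&=J+\gamma,\\ \gamma^2Q''+(3\gamma+J+2)Q'&=1-Q^2,\\ \gamma^2Q'''+(5\gamma+J+2)Q''&=-3(1+Q)Q'.\end{aligned}$$
Since $0\le Q<1$, the first two equations bound $Q'$ and $Q''$ by powers of $1/\gamma$ near zero. The integrating factors of the last two equations are $O(e^{-2/\gamma})$ there. Integrating these equations from zero therefore gives first $Q'>0$ and then $Q''<0$. Finally, the Bessel asymptotics give $J=\gamma^2/4+O(\gamma^3)$, so $Q(0)=0$ and $Q'(0)=1/2$. ∎

### D.2 The Discretized Channel

From now on assume (R2), so that $u\asymp\tau\asymp\sqrt{K/n}$. Limits in $n$ are taken with $\eta\le1$ fixed.

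**Lemma 5.** *The denoiser $f$ is odd and $C/\eta$-Lipschitz, and $\mathrm{div}f=m-\|f\|^2$. Let $h=\gamma\eta s+\sqrt{\gamma\eta}\,Z$ with $Z\sim N(0,I_m)$.*

1. *The empirical law of $(s_j,f_j(h))$ converges in probability to that of a pair $(S_0,M_{\gamma,\eta})$ with $\mathbb E[S_0\mid M_{\gamma,\eta}]=M_{\gamma,\eta}$.*
2. *This pair converges in law to $(S_0,M_{\gamma'})$ as $\eta\to0$ and $\gamma\to\gamma'$.*
3. *With $J_\eta(\gamma)=\int_0^\gamma\mathbb EM_{x,\eta}^2\,dx$, we have $K^{-1}\mathbb E_Z\log\sum_x\pi^\flat(x)e^{\langle h,x\rangle}\to(\gamma+J_\eta(\gamma))/2$ in probability.*

*Proof.* Let $\varrho=\tanh A\to e^{-2\eta}$ be the correlation of adjacent entries of $s$. The tilted law is a Markov chain with $\mathbb E[x_{j+1}\mid x_j]=\tanh(Ax_j+g_j)$ for some $g_j$. The slope in $x_j$ lies in $[0,\varrho]$, and the same holds in reverse time.

So the Jacobian of $f$, which is the covariance matrix, has entries between $0$ and $\varrho^{|i-j|}$. Also $f_j$ changes by at most $4\varrho^k$ when the fields at distance more than $k$ from $j$ are changed. Thus $f_j$ is uniformly approximated by a function of a finite window. The law of large numbers for the mixing sequence $(s_j,Z_j)$ gives part 1.

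The truncation error on a time window $[-L,L]$ is $O(e^{-2L})$, uniformly in $\eta$. On that window, realize $s$ by sampling $S$, and $Z$ by Brownian increments. The exponent $\langle h,x\rangle$ for a candidate path $S'$ then converges in $L^2$ to $\gamma'\int SS'\,dt+\sqrt{\gamma'}\int S'\,dB$, with bounded exponential moments. So the windowed posterior means converge, and letting $L\to\infty$ gives part 2.

For part 3, Gaussian integration by parts shows that the derivative in $\gamma$ is $(\eta/K)\,\mathbb E_Z[\langle s,f\rangle+(m-\|f\|^2)/2]$. Apply part 1 and integrate. ∎

### D.3 Coupling with a Spiked GOE Matrix

**Lemma 6.** *There is a GOE matrix $W$, independent of $\Psi$, such that $\|Y-(a/m)\tilde s\tilde s^\top-W\|\to0$ in probability.*

*Proof.* Let $V_1$ be built from $g_1$ as $V$ is from $\hat e$. The coefficients in Lemma 2 are $o_{\mathbb P}(r)$. Apply $\big\|x/\|x\|-x'/\|x'\|\big\|\le2\|x-x'\|/\|x'\|$ on each block. The block lengths diverge, so the normalized block norms of $g_1$ have bounded inverse moments. This gives
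$$\|(V-V_1)^\top z\|+\|(V-V_1)^\top g_2\|=o_{\mathbb P}(\sqrt{un}).$$
Given $g_1$, the contributions of $g_2$ and $g_3$ to $V_1^\top z$ and $V_1^\top g_2$ are Gaussian, with norm $O_{\mathbb P}(\sqrt m)=o_{\mathbb P}(\sqrt{un})$. The law of large numbers within blocks then gives
$$V^\top z=\sqrt{un/m}\,\tilde s+o_{\mathbb P}(\sqrt{un}),\qquad V^\top Pw=o_{\mathbb P}(\sqrt{un}).$$
Since $z$ and $Pw$ are asymptotically orthogonal, $V^\top P_{F_0}V=u(\tilde s\tilde s^\top/m+o_{\mathbb P}(1))$.

Up to $O(1/n)$ in operator norm,
$$\tilde P=\varphi P_{F_0}+(P_{U_0}-\alpha P_{F^\perp}).$$
The first term produces the spike, because $\varphi u/\sqrt{\alpha\varphi m/n}=a+o(1)$.

For the second term, take the polar decomposition $P_{F^\perp}V=V_2\mathsf S$, where $V_2$ is an isometry into $F^\perp$ and $\mathsf S=I-vv^\top+o_{\mathbb P}(1)$. By Lemma 2, given $(\Psi,z,w,e)$, the matrix $V_2^\top P_{U_0}V_2$ is distributed as
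$$(A_1+A_2)^{-1/2}A_1(A_1+A_2)^{-1/2}.$$
Here $A_1,A_2$ are independent $m\times m$ Wishart matrices with $n_1=p-2$ and $n_2=N-1$ degrees of freedom.

Each $(A_i-n_iI)/\sqrt{n_im}$ is orthogonally invariant. Its spectral law tends to the semicircle (Bai and Yin, 1988), and its norm is at most $2+o_{\mathbb P}(1)$ (Davidson and Szarek, 2001). Its ordered eigenvalues are thus uniformly close to those of a GOE matrix. Using the same Haar eigenvectors couples it to a GOE matrix $W_i$ within $o_{\mathbb P}(1)$ in operator norm. Expanding to first order,
$$V_2^\top P_{U_0}V_2-\alpha I=\sqrt{\alpha\varphi m/n}\,\big(W_0+o_{\mathbb P}(1)\big),\qquad W_0=\sqrt\varphi\,W_1-\sqrt\alpha\,W_2 .$$
Finally, add the last term of (5) to $(I-vv^\top)W_0(I-vv^\top)$. Given $(\Psi,z,w,e)$, the sum is a GOE matrix up to $O_{\mathbb P}(m^{-1/2})\,vv^\top$. ∎

### D.4 Proof of Proposition 2

We have $\|\Gamma\|\le C/\eta$. Also $\Gamma\succeq c(\eta)I$, since the block averages are independent and nondegenerate given $s$. The traces $\chi_k$ converge, and $\tilde s^\top\Gamma^k\tilde s/m=\chi_{k+1}+o_{\mathbb P}(1)$ by mixing.

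The telegraph process has spectral density $4/(4+x^2)$. So as $\eta\to0$ we get $\eta\chi_2\to1/2$ and $\eta^2\chi_3\to3/8$. Hence $\lambda'\to\lambda$ and $\mu_0/\eta\to\gamma_0$. Take $\eta$ small enough that $\lambda'>1$.

**An auxiliary iteration.** Start at time $-L$ from $h^{-L}=\mu_0\lambda'^{-L}\tilde s$, with no memory term. For $t<0$, use the denoiser $f_t(h)=\Gamma h$ and the memory coefficient $a^2\chi_1$. For $t\ge0$, use $f_t=f$ as in (6).

We apply Theorem 3 of Berthier et al. (2020). It concerns the iteration
$$x^{t+1}=WF_t(x^t)-\mathsf b_tF_{t-1}(x^{t-1}),\qquad \mathsf b_t=m^{-1}\mathbb E\,\mathrm{div}F_t(Z^t),$$
where the $F_t$ are uniformly Lipschitz and their normalized Gaussian correlations converge. On uniformly pseudo-Lipschitz test functions, the iterates behave as centred Gaussian vectors $Z^t$ with i.i.d. rows and covariances
$$\mathbb EZ_j^{t+1}Z_j^{t'+1}=\lim m^{-1}\mathbb E\langle F_t(Z^t),F_{t'}(Z^{t'})\rangle,$$
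provided the variances are positive.

Condition on $\Psi$ and take
$$F_t(x)=af_t(\mu_t\tilde s+x),\qquad \mu_{t+1}=a\lim m^{-1}\mathbb E\langle\tilde s,F_t(Z^t)\rangle .$$
The required limits exist in probability, by the locality and mixing used in Lemma 5. They are equicontinuous in their parameters, so they hold almost surely along subsequences, which suffices. Lemma 6 and induction give $h^t=\mu_t\tilde s+x^t+o_{\mathbb P}(\sqrt m)$. Write $\nu_t^2$ for the variance of $Z_j^t$.

**Matching the spectral initialization.** In the linear phase,
$$\mu_{t+1}=\lambda'\mu_t,\qquad\nu_{t+1}^2=a^2\chi_3\mu_t^2+\lambda'\nu_t^2 .$$
Hence $\nu_0^2\to\mu_0$ as $L\to\infty$. The variance of $Z_j^{t+1}-\lambda'Z_j^t$ starts at $O(\lambda'^{-2L})$ and is multiplied by $\lambda'$ at each step. So $h^0-\lambda'h^{-1}$ and $h^{-1}-\lambda'h^{-2}$ have squared norm $O(\lambda'^{-L})m$.

Substitute this into $h^0=aY\Gamma h^{-1}-a^2\chi_1\Gamma h^{-2}$. It shows that $\Gamma h^0$ is an approximate eigenvector of $aY-\lambda'\Gamma^{-1}$ with eigenvalue $a^2\chi_1/\lambda'$. The relative error vanishes as $L\to\infty$.

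By interlacing, the second eigenvalue is at most $\lambda_{\max}(aW-\lambda'\Gamma^{-1})+o_{\mathbb P}(1)$. By the Sudakov–Fernique inequality and Gaussian concentration, this is at most $o_{\mathbb P}(1)$ plus
$$\mathbb E\max_{\|x\|=1}\Big(\frac{2a\langle g,x\rangle}{\sqrt m}-\lambda'x^\top\Gamma^{-1}x\Big)\le\frac{a^2}m\mathrm{tr}(\lambda'\Gamma^{-1}-\epsilon I)^{-1}-\epsilon=\frac{a^2\chi_1}{\lambda'}-\epsilon\Big(1-\frac1{\lambda'}\Big)+O(\epsilon^2),$$
where $g\sim N(0,I_m)$. For small $\epsilon>0$ this gives a spectral gap.

Thus, as $L\to\infty$, the auxiliary pair $(h^0,\Gamma h^{-1})$ approximates the algorithm's $(h^0,\hat s^{-1})$ up to a common sign. Iteration (6) is odd and locally Lipschitz in the normalized norm. So the algorithm obeys the state evolution started from $\nu_0^2=\mu_0$.

**Letting $\eta\to0$.** We have $\|\tilde s-s\|^2\le C\eta m$ with probability tending to one. By Lemma 5,
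$$m^{-1/2}\big\|f(\mu_t\tilde s+\nu_tZ)-f(\nu_t^2s+\nu_tZ)\big\|\le\frac C\eta\big(|\mu_t-\nu_t^2|+\nu_t^2\sqrt\eta\big).$$
Since $a^2/\eta\to2\lambda$, induction and Lemma 5 show that $\mu_t/\eta$ and $\nu_t^2/\eta$ both tend to $\gamma_t$. They also show that the empirical law of $(\pm s_j,\hat s^t_j)$ tends to that of $(S_0,M_{\gamma_t})$. Finally, $\Psi_i$ equals the first entry of its block outside a fraction $O(\eta)$ of the indices. ∎

Lemma 6 and Proposition 2 hold along every sequence of jumps with $\lambda_n\to\lambda$. They therefore also hold under the mixture $\mathbb P^g$.

## Appendix E. Proof of Theorem 2 and Proposition 3

We show that $|R|\to q_*$ under $\mathbb P^g$. We first prove this, with an exponential bound, in the Gaussian model. We then compare the two likelihoods.

### E.1 The Gaussian Model

For $x\in\{\pm1\}^m$, let
$$\mathcal H(x)=\frac a2\,x^\top\Big(\frac am ss^\top+W\Big)x .$$
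The law proportional to $\pi^\flat e^{\mathcal H}$ is the posterior of $s$ given $(a/m)ss^\top+W$.

**Lemma 7.** *For every $\epsilon>0$ there are $c,\eta_0>0$ with the following property. For each $\eta<\eta_0$, with probability tending to one, this posterior gives mass at most $e^{-cK}$ to the set where $\big||\langle x,s\rangle|/m-q_*\big|>\epsilon$.*

*Proof.* We adapt the argument of El Alaoui and Krzakala (2018) to a Markov prior. Write $R_1=\langle x,s\rangle/m$ and $R_{12}=\langle x,x'\rangle/m$, and identify $\eta$ with $K/m$. Then
$$\mathcal H=\lambda KR_1^2+\sqrt{\lambda K}\,\zeta(x),$$
where $\zeta$ is a centred Gaussian field with covariance $R_{12}^2$.

Fix $q\in[0,1]$, and put $\gamma=2\lambda q$ and $\zeta_t=\sqrt{t\lambda K}\,\zeta+\sqrt{(1-t)\gamma\eta}\,\langle Z,x\rangle$. For any finite measure $\nu$, Gaussian integration by parts gives
$$\frac d{dt}\,\mathbb E\log\int e^{\zeta_t}d\nu=\frac{\lambda K}2\Big[(1-q)^2-\mathbb E\big\langle(R_{12}-q)^2\big\rangle_t\Big], \tag{14}$$
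where $\langle\cdot\rangle_t$ is the Gibbs average. Define
$$\mathcal Z(A)=\sum_{x\in A}\pi^\flat(x)e^{\mathcal H(x)},\qquad \Phi_\eta(q)=\tfrac12\big(J_\eta(2\lambda q)-\lambda q^2+\lambda\big).$$

On $A_q=\{|R_1-q|\le\epsilon'\}$ we have $\lambda R_1^2\le\gamma R_1-\lambda q^2+\lambda\epsilon'^2$. Apply (14) with $\nu=\pi^\flat e^{\gamma KR_1}$, and use Lemma 5. This gives
$$K^{-1}\mathbb E_W\log\mathcal Z(A_q)\le\Phi_\eta(q)+\lambda\epsilon'^2+o_{\mathbb P}(1). \tag{15}$$
The symmetry $x\mapsto-x$ covers negative overlaps.

For the full sum $\mathcal Z$, use $\nu_t=\pi^\flat\exp(t\lambda KR_1^2+(1-t)\gamma KR_1)$ and also average over $s$. This adds $\lambda K\,\mathbb E\langle(R_1-q)^2-q^2\rangle_t$ to (14). The Gibbs measure is now a posterior for every $t$, so $R_1$ and $R_{12}$ have the same law. The derivative is therefore at least $\lambda K[(1-q)^2/2-q^2]$, and
$$K^{-1}\mathbb E\log\mathcal Z\ge\max\Phi_\eta-o(1).$$

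Given $s$, each $\log\mathcal Z(A)$ has variance at most $\lambda K$. So (15) on a fine grid gives $K^{-1}\mathbb E_W\log\mathcal Z\le\max\Phi_\eta+o_{\mathbb P}(1)$. This variable is bounded, so the lower bound on its mean forces $K^{-1}\log\mathcal Z\to\max\Phi_\eta$ in probability.

As $\eta\to0$, $\Phi_\eta$ converges uniformly to a function with derivative $\lambda(Q(2\lambda q)-q)$. By Lemma 1, its unique maximizer is $q_*$. Applying (15) to grid points away from $q_*$ completes the proof. ∎

### E.2 Expansion of the Regression Likelihood

Let $\mathcal T$ be the set of configurations with at most $2K$ change points and $|\bar\psi|\le(K\log n)^{-1/4}$. Since $\bar\Psi=O_{\mathbb P}(K^{-1/2})$ and $K\gg\log n$, we have $\pi(\mathcal T)\to1$.

Let $\mathbb Q$ now be the law under which $U$ is uniform and $e=\Pi\varepsilon$. Let $L_\psi$ be the density of $(U,e)$ given $\Psi=\psi$ under $\mathbb P^g$, relative to $\mathbb Q$.

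**Lemma 8.** *With $\mathbb P^g$-probability at least $1-C\sqrt\eta-o(1)$, there is a number $c_n$ such that*
$$\sup_{\psi\in\mathcal T}\big|\log L_\psi-\mathcal H(\psi^\flat)-c_n\big|\le C\eta^{1/4}K .$$
*The constant $C$ does not depend on $\eta$.*

*Proof.* Since $0\preceq D_\psi\preceq I$, the divergence of the law of $(U,e)$ from $\mathbb Q$ is at most $\tau^2n/4\le CK$. By (9), an event of $\mathbb Q$-probability $2e^{-LK}$ has $\mathbb P^g$-probability $O(1/L)$. So we may prove the uniform estimates under $\mathbb Q$.

*Step 1: a quadratic form.* With $D=D_\psi$,
$$\log L_\psi=\frac\tau2(e^\top De-\mathrm{tr}D)-\frac{\tau^2}2e^\top D^2e+\frac{\tau^2}4\mathrm{tr}D^2+O\big(\tau^3(n+\|e\|^2)\big).$$
Put $K'=K\log(n/K)$. Then $K\ll K'\ll n$ and $\log|\mathcal T|\le CK'$. Use Bernstein's inequality, concentration on the sphere and on the rotation group, and a union bound. With $\mathbb Q$-probability at least $1-e^{-K'}$, for all $\psi\in\mathcal T$ and $k=1,2$,
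$$|e^\top D^2e-\mathrm{tr}D^2|+\big|\|e\|^2-N\big|+n\Big|\sum_i\psi_i\hat e_i^2-\bar\psi\Big|\le C\sqrt{nK'},$$
$$|\mathrm{tr}D^k-\mathbb E\,\mathrm{tr}D^k|\le C\sqrt{K'} .$$
For the last bound, $\mathrm{tr}D^k$ is $C\sqrt n$-Lipschitz in the Frobenius norm of the rotation defining $U$.

The mean of $\mathrm{tr}D^2$ depends only on $\bar\psi$, and changes by $O(1)$ when one sign is flipped. So the second-order terms are constant on $\mathcal T$ up to $o(\tau^2n)=o(K)$. The remainder is also $o(K)$.

Next, $\mathbb EP_{12}^2=pN/(n(n-1)(n+2))$ gives $\mathbb E\,\mathrm{tr}D=\alpha N(1-\bar\psi^2)+O(1)$. Writing $\mathcal Y(\psi)=(\psi\circ\hat e)^\top\tilde P(\psi\circ\hat e)$, we have
$$e^\top De=\|e\|^2\Big[\mathcal Y(\psi)+\frac p{n-1}\Big(1-\Big(\sum_i\psi_i\hat e_i^2\Big)^2\Big)\Big].$$
After multiplication by $\tau$, the terms in $\bar\psi^2$ and $(\sum_i\psi_i\hat e_i^2)^2$ cancel up to $O(\tau\sqrt{nK'}\,|\bar\psi|+\tau K')$. This is $o(K)$ on $\mathcal T$. Thus, uniformly on $\mathcal T$,
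$$\log L_\psi=\tfrac12\tau\|e\|^2\mathcal Y(\psi)+c_n+o(K). \tag{16}$$

*Step 2: rounding to blocks.* Under $\mathbb Q$, given $e$, the space $U$ is uniform in $\hat e^\perp$. So $\mathcal Y$ is centred. Its increments are sub-Gaussian with scale $Cd(\psi,\psi')/\sqrt n$, where $d(\psi,\psi')=\|(\psi-\psi')\circ\hat e\|$.

To bound the metric entropy, split $[n]$ into $O(K/\epsilon^2)$ intervals, each either a singleton or of $\hat e^2$-mass at most $\epsilon^2/(8K)$. Rounding to these intervals shows that the configurations with at most $2K$ changes have $\epsilon$-entropy at most $CK\log(C/\epsilon)$. The tail form of Dudley's inequality then gives, for such configurations,
$$\sup_{d(\psi,\psi')\le3\sqrt\eta}|\mathcal Y(\psi)-\mathcal Y(\psi')|\le C\eta^{1/4}\sqrt{K/n},$$
with $\mathbb Q$-probability at least $1-2e^{-K/\sqrt\eta}$.

Under $\mathbb P^g$, Lemma 2 gives $\|v-m^{-1/2}\mathbf 1\|\to0$, and $v_j^2$ is the $\hat e^2$-mass of block $j$. So every $\psi\in\mathcal T$ is within distance $3\sqrt\eta$ of the blockwise constant extension of $\psi^\flat$. Replacing $\psi$ by that extension changes the quadratic term in (16) by at most $C\eta^{1/4}K$.

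*Step 3: identifying $\mathcal H$.* For that extension, $\mathcal Y=(\psi^\flat\circ v)^\top V^\top\tilde PV(\psi^\flat\circ v)$. Also $\tau\|e\|^2\sqrt{\alpha\varphi m/n}=(1+o(1))am$. So the quadratic term in (16) equals $\frac a2(\psi^\flat)^\top Y\psi^\flat+o_{\mathbb P}(K)$, apart from the contribution of the last term of (5).

That contribution is at most $C\sqrt\eta K$, because $|\langle\psi^\flat,v\rangle|\le C\eta\sqrt m$ on $\mathcal T$. Finally, apply Lemma 6 and replace $\tilde s$ by $s$. This costs at most $a^2\|\tilde s-s\|_1\le C\eta K$. ∎

### E.3 Completing the Proof

Fix $\epsilon>0$ and take $c$ from Lemma 7. Let $\pi'(\psi)\propto\pi(\psi)e^{\mathcal H(\psi^\flat)}$. Both $\pi_n$ and $\pi'$ are posteriors of $\Psi$, so both give $\mathcal T$ mass $1-o_{\mathbb P}(1)$.

Let $A$ be the set of $\psi$ with $\big||\langle\psi,\Psi\rangle|/n-q_*\big|>2\epsilon$. On $\mathcal T$, rounding changes overlaps by $O(\eta)$. For small $\eta$, Lemmas 7 and 8 therefore give
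$$\pi_n(A\cap\mathcal T)\le e^{2C\eta^{1/4}K}\,\frac{\pi'(A\cap\mathcal T)}{\pi'(\mathcal T)}\le e^{-cK/2}$$
with probability at least $1-C\sqrt\eta-o(1)$. Since $\eta$ is arbitrary, $|R|\to q_*$ under $\mathbb P^g$.

By Proposition 2, the empirical law of $(\pm\Psi_i,\hat M_i)$ tends to that of $(S_0,M_{\gamma_*})$, both under the true law and under $\mathbb P^g$. For $\lambda\le1$ this is immediate. Consequently,
$$|\langle\hat M,\Psi\rangle|/n\to q_*,\qquad\|\hat M\|^2/n\to q_*,\qquad\|\hat M\|_1/n\to\mathbb E|M_{\gamma_*}| .$$
Lemma 4 now gives (8) and $\liminf\mathcal R_n\ge\mathcal E(\gamma_*)$.

For $\lambda>1$, the variable $M_{\gamma_*}$ has no atom at zero, so $\mathrm{err}(\mathrm{sign}\,\hat M)\to\mathcal E(\gamma_*)$. For $\lambda\le1$, a constant estimate has error tending to $1/2=\mathcal E(0)$. This gives the matching upper bound. ∎
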